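# A Path-Sum Proof of the Quantization Bound for Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a graph convolutional neural network (GNN) runs on a network of nodes, quantizing the exchanged messages perturbs its output. Ben Saad and Beferull-Lozano bounded the expected perturbation for node-invariant, node-variant and edge-variant graph filters. In this paper, we give a shorter proof by recognizing the bound as the total weight of the paths from the quantizers to the output. The proof consists of two one-step inequalities and one count. It treats the three filter forms together and never expands a filter or its accumulated noise. It also bounds the root-mean-square error, and it applies to every Lipschitz constant. Examples show that two details of the published statement must be read as we specify, since it is false otherwise.**

***Index Terms*—Graph neural networks; Graph filters; Quantization; Error propagation.**

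## I. Introduction

A graph convolutional neural network (GNN) built from finite impulse response (FIR) graph filters can be evaluated through exchanges between neighboring nodes. If the messages are quantized, every exchange creates an error that travels through the remaining layers. This effect was analyzed for a single filter in [1]. For a whole GNN, Ben Saad and Beferull-Lozano [2, Theorem 1] bounded the norm of the expected output error. They expand each of three filter forms into a signal part and a noise part, estimate the parts separately, and solve a recursion over the layers. Theirs is the only proof of the theorem known to us, although we have not examined the related follow-up [3]. Layer-by-layer arguments also give the comparable bounds for ordinary neural networks in [4, Theorem 2] and [5, Lemma 1].

In this paper, we bound the error of each elementary operation and read the theorem off as a sum over paths. The ideas involved have earlier sources. Following rounding errors along the paths of a computation goes back to Bauer [6]. Path sums are used to bound Lipschitz constants of neural networks in [7] and [8, Theorem 2.21]. Describing several graph filter forms by one recursion is the viewpoint of [9]. Our contribution is to observe that, for the quantized GNN, the path sum factors into exactly the constants of [2], so that the intermediate estimates of [2] are unnecessary. No result of these works is assumed.

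Section II fixes the model, and Section III writes it in a common form. Section IV states the bound and relates it to [2]. Section V gives examples, and Section VI concludes. The whole proof of the bound is in Appendix I. Appendix II concerns only sharpness.

Notation: $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices. For a random vector, $\|\mathbf v\|_{\rm rms}=(\mathbb E\|\mathbf v\|^2)^{1/2}$. This is the usual $L^2$ norm, so it obeys the triangle inequality and $\|\mathbb E\mathbf v\|\le\|\mathbf v\|_{\rm rms}$.

## II. Background

We work in the model of [2]. The graph has $N$ nodes and a shift operator $\mathbf S\in\mathbb R^{N\times N}$. Graph signals are vectors in $\mathbb R^N$.

**FIR graph filters.** The node-invariant, node-variant and edge-variant filters of order $K$ are, respectively,

$$
\sum_{k=0}^K h_k\mathbf S^k,\qquad \sum_{k=0}^K \operatorname{diag}(\mathbf h_k)\,\mathbf S^k,\qquad \sum_{k=1}^K \boldsymbol\Psi_k\cdots\boldsymbol\Psi_1, \tag{1}
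$$

where each $\boldsymbol\Psi_k$ is supported on the diagonal and the edges. A filter is evaluated in $K$ rounds. Round $k$ transmits the current signal and multiplies it by $\mathbf S$ or $\boldsymbol\Psi_k$.

**Quantization.** The signal obtained after $k$ rounds, $0\le k<K$, is quantized with stepsize $\Delta_k$ before transmission. Under subtractive dithering, this adds a noise vector $\boldsymbol\epsilon_k$ whose entries are uniform on $[-\Delta_k/2,\Delta_k/2]$. Each entry has second moment $\Delta_k^2/12$, so

$$
\|\boldsymbol\epsilon_k\|_{\rm rms}=\delta_k:=\sqrt{N/12}\;\Delta_k. \tag{2}
$$

The bound uses no other property of the noise. In particular, noise vectors may be dependent, or shared among filters as in [2].

**Graph convolutional neural networks.** There are $L$ layers, and layer $\ell$ produces features $\mathbf x_\ell^1,\dots,\mathbf x_\ell^{F_\ell}$. It has one filter for each pair $(f,g)$, acting on $\mathbf x_{\ell-1}^g$. Summing the filter outputs over $g$ and applying a function $\sigma$ entrywise gives $\mathbf x_\ell^f$. As in [2], $F_0=F_L=1$. The input is $\mathbf x_0^1=\mathbf x$ and the output is $\mathbf x_L=\mathbf x_L^1$.

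## III. A Common Form for Quantized Graph Convolutional Neural Networks

In this section, we list the operations that the nodes perform. Let $\mathbf w_{k\ell}^{fg}$ be the signal in filter $(f,g)$ of layer $\ell$ after $k$ rounds, and let a tilde mark the signals of the quantized GNN. Starting from $\tilde{\mathbf x}_0^1=\mathbf x$, each layer sets $\tilde{\mathbf w}_{0\ell}^{fg}=\tilde{\mathbf x}_{\ell-1}^g$ and computes

$$
\begin{aligned}
\tilde{\mathbf w}_{k\ell}^{fg}&=\mathbf A_{k\ell}^{fg}\big(\tilde{\mathbf w}_{k-1,\ell}^{fg}+\boldsymbol\epsilon_{k-1,\ell}^{fg}\big),\qquad k=1,\dots,K,\\
\tilde{\mathbf x}_\ell^f&=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}\sum_{k=0}^K\mathbf B_{k\ell}^{fg}\,\tilde{\mathbf w}_{k\ell}^{fg}\Big).
\end{aligned} \tag{3}
$$

The unquantized GNN obeys the same equations with zero noise. Table I gives the matrices $\mathbf A_k$ and the taps $\mathbf B_k$. The hypotheses of [2] on the filters and on $\mathbf S$ then read

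$$
\|\mathbf A_{k\ell}^{fg}\|\le a,\qquad \|\mathbf B_{k\ell}^{fg}\|\le b_k. \tag{4}
$$

TABLE I: The three filter forms, with $\ell,f,g$ omitted. The constants $\gamma,\beta_{\rm inv},\beta_{\rm nv},\beta_{\rm ev}$ are those of [2].

| Filter | $\mathbf A_k$ | $\mathbf B_k$ | $a$ | $b_k$ |
|---|---|---|---|---|
| Node-invariant | $\mathbf S$ | $h_k\mathbf I$ | $\gamma$ | $\beta_{\rm inv}$ |
| Node-variant | $\mathbf S$ | $\operatorname{diag}(\mathbf h_k)$ | $\gamma$ | $\beta_{\rm nv}$ |
| Edge-variant | $\boldsymbol\Psi_k$ | $\mathbf 0$ if $k=0$, else $\mathbf I$ | $\beta_{\rm ev}$ | $0$ if $k=0$, else $1$ |

## IV. Quantization Effects as a Sum over Paths

In this section, we bound the output error in terms of

$$
\alpha=\sum_{0\le\kappa<k\le K} b_k\,a^{k-\kappa}\,\delta_\kappa,\qquad \mu=\sum_{k=0}^K b_k\,a^k. \tag{5}
$$

Inserting the rows of Table I gives the constants in [2, (20) and (21)], apart from one misprint. The edge-variant $\alpha$ is printed there with $\Delta_k$ in place of $\Delta_\kappa$. The derivation in [2, (30) and (31)] and the proof of [2, Corollary 1] both use $\Delta_\kappa$, and Section V shows that the bound fails with $\Delta_k$.

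**Theorem 1.** Let a GNN with any of the filter forms (1) satisfy (2) and (4), with arbitrary stepsizes $\Delta_k$. Suppose that $|\sigma(s)-\sigma(t)|\le C_\sigma|s-t|$ for all real $s,t$. Then

$$
\big\|\mathbb E[\mathbf x_L-\tilde{\mathbf x}_L]\big\|\le\|\mathbf x_L-\tilde{\mathbf x}_L\|_{\rm rms}\le\sum_{i=0}^{L-1}\Big(\prod_{\ell=i}^{L-1}F_\ell\Big)\,(C_\sigma\alpha)\,(C_\sigma\mu)^{L-i-1}. \tag{6}
$$

*Proof:* Given in Appendix I.

Term $i$ of (6) accounts for the noise created in layer $i+1$. The product of the $F_\ell$ counts the chains of filters from that layer to the output. The first filter of a chain contributes $C_\sigma\alpha$, and each later filter contributes $C_\sigma\mu$.

Like the proof in [2], ours rests on the triangle inequality and the Lipschitz property. The saving comes from applying them before anything is expanded. This removes the formulas for the quantized filters [2, (8)–(15)], the three estimates of accumulated noise [2, (27)–(32)], and the three estimates of the filter norm behind [2, (21)]. A single count replaces the derivation and solution of the layer recursion [2, (25), (26), (33)], and the first layer needs no separate treatment.

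The theorem of [2] assumes that $\sigma$ is *normalized Lipschitz*, which ordinarily means 1-Lipschitz [10], and it keeps a constant $C_\sigma$ in the bound. The next corollary is that statement.

**Corollary 1** ([2, Theorem 1]). In the setting of Theorem 1, let $\sigma$ be 1-Lipschitz, as it is whenever $C_\sigma\le1$. Then

$$
\big\|\mathbb E[\mathbf x_L-\tilde{\mathbf x}_L]\big\|\le\alpha\Bigg(C_\sigma^{L-1}\Big(\prod_{\ell=1}^{L-1}F_\ell\Big)\mu^{L-1}+\sum_{i=1}^{L-1}C_\sigma^{L-i}\Big(\prod_{\ell=i}^{L-1}F_\ell\Big)\mu^{L-i-1}\Bigg). \tag{7}
$$

*Proof:* Apply (6) with the Lipschitz constant $c=\min(1,C_\sigma)$. Use $F_0=1$ and $c^L\le C_\sigma^{L-1}$ in the term $i=0$, and $c\le C_\sigma$ in the others. □

The bounds in (6) and (7) differ only by a factor $C_\sigma$ in the term $i=0$, which the initial condition of the recursion in [2] omits. If the hypothesis of [2] is read as allowing any Lipschitz function, this factor must be restored, and (6) is the correct statement. Indeed, taking $\theta=1/C_\sigma$ below shows that without normalization (7) fails for every $C_\sigma>1$.

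**Proposition 1.** Let $C_\sigma>0$ and $0<\theta<1$. If the term $i=0$ of (6) is multiplied by $\theta$, the resulting bound on $\|\mathbb E[\mathbf x_L-\tilde{\mathbf x}_L]\|$ fails for some edge-variant GNN with $\sigma(t)=C_\sigma|t|$, a fixed stepsize and independent noise entries.

*Proof:* Given in Appendix II.

## V. Numerical Examples

In this section, we illustrate both points with a network whose error is known exactly. Take one node and one edge-variant filter, with $L=K=1$, $\Psi_1=\beta_{\rm ev}=1$, $\Delta_0=1$, input $0$ and $\sigma(t)=C_\sigma|t|$. The unquantized output is $0$. The quantized output is $C_\sigma|\epsilon_0|$, with mean $C_\sigma/4$. Theorem 1 gives $C_\sigma/\sqrt{12}$, while the formula printed in [2] gives $\Delta_1/\sqrt{12}$.

TABLE II: Exact error and bounds, rounded to three decimals.

| $C_\sigma$ | $\Delta_1$ | Expected error | Theorem 1 | As printed in [2] |
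|---|---|---|---|---|
| 1 | 1 | 0.250 | 0.289 | 0.289 |
| 1 | 1/2 | 0.250 | 0.289 | 0.144 |
| 2 | 1 | 0.500 | 0.577 | 0.289 |

The two bounds agree in the first row of Table II. The second row shows that the index in $\alpha$ must be corrected. The third shows that (7) needs normalization.

## VI. Conclusion

The quantization bound of Ben Saad and Beferull-Lozano is a sum over the paths from the quantizers to the GNN output. Viewing it this way gives one short proof for all three filter forms and all stepsize schedules. The same proof controls the root-mean-square error and gives the correct bound for nonlinearities that are not normalized.

## VII. Appendix I

*Proof of Theorem 1:* For each signal $\mathbf v$ of the GNN, put $e(\mathbf v)=\|\tilde{\mathbf v}-\mathbf v\|_{\rm rms}$. Subtract from (3) its noiseless version. By the triangle inequality, (2), (4) and the Lipschitz property,

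$$
e(\mathbf w_{k\ell}^{fg})\le a\,e(\mathbf w_{k-1,\ell}^{fg})+a\,\delta_{k-1},\qquad e(\mathbf x_\ell^f)\le\sum_{g,k}C_\sigma b_k\,e(\mathbf w_{k\ell}^{fg}), \tag{8}
$$

where $e(\mathbf w_{0\ell}^{fg})=e(\mathbf x_{\ell-1}^g)$ and $e(\mathbf x_0^1)=0$.

Starting from $e(\mathbf x_L)$, substitute (8) until only the $\delta$'s remain. The coefficients are nonnegative and each substitution moves to earlier signals, so this ends in an upper bound. It has one term for each path from a quantizer to the output, namely the quantizer's $\delta$ times the coefficients along the path. A path that starts in layer $i+1$ is given by three independent choices:

1. *Its chain of filters.* This amounts to one feature in each of the layers $i,\dots,L$. Since $F_L=1$, there are $F_i\cdots F_{L-1}$ chains.
2. *In the first filter, a quantizer $\kappa$ and an exit tap $k>\kappa$.* The factor is $C_\sigma b_k a^{k-\kappa}\delta_\kappa$. These factors sum to $C_\sigma\alpha$.
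3. *In each of the $L-i-1$ later filters, an exit tap $k$.* The factor is $C_\sigma b_k a^k$. For each filter, these factors sum to $C_\sigma\mu$.

These paths therefore contribute $F_i\cdots F_{L-1}\,(C_\sigma\alpha)(C_\sigma\mu)^{L-i-1}$. Summing over $i=0,\dots,L-1$ gives (6). □

## VIII. Appendix II

*Proof of Proposition 1:* Take the complete graph, $K=1$, all $F_\ell=1$ and $\mathbf x=\mathbf 0$, so that $\mathbf x_L=\mathbf 0$. In layer $\ell$, let $\boldsymbol\Psi_1=\beta\mathbf U_\ell$ with $\mathbf U_\ell$ orthogonal, and call the noise vector $\mathbf n_\ell$. Then $\mu=\beta$ and $\alpha=\beta\delta_0$. With $\lambda=C_\sigma\beta$, term $i$ of (6) equals $\delta_0\lambda^{L-i}$. Hence the modified bound, divided by $\lambda^L$, tends to $\theta\delta_0$ as $\beta\to\infty$.

Let $T_\ell(\mathbf v)$ be the entrywise absolute value of $\mathbf U_\ell\mathbf v$, and let $T=T_L\circ\dots\circ T_1$. The vectors $\mathbf u_\ell=\lambda^{-\ell}\tilde{\mathbf x}_\ell$ satisfy

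$$
\mathbf u_0=\mathbf 0,\qquad \mathbf u_\ell=T_\ell(\mathbf u_{\ell-1}+\lambda^{1-\ell}\mathbf n_\ell).
$$

Each $T_\ell$ is 1-Lipschitz and the noise is bounded, so $\mathbf u_L\to T(\mathbf n_1)$ uniformly as $\beta\to\infty$. It thus suffices to make the first coordinate of $T(\mathbf n_1)$ have mean greater than $\theta\delta_0$.

We use the rotate-and-reflect construction of Ben-Tal and Nemirovski [11]. Let $\mathbf U_1=\mathbf I$, so that $T_1$ makes all coordinates nonnegative. For $j=2,\dots,N$ in turn, append $M$ layers, the $m$th of which rotates the coordinate plane $(1,j)$ by $-\pi/2^{m+1}$. Together with the absolute value, this layer maps polar angles in $[0,\pi/2^m]$ into $[0,\pi/2^{m+1}]$. It preserves the length of $(v_1,v_j)$ and all other coordinates. The $M$ layers therefore replace $v_1$ by at least $\cos(\pi/2^{M+1})\,(v_1^2+v_j^2)^{1/2}$. After all $j$ have been treated,

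$$
[T(\mathbf v)]_1\ge\cos^{N-1}(\pi/2^{M+1})\,\|\mathbf v\|. \tag{9}
$$

By the law of large numbers and bounded convergence, $\mathbb E\|\mathbf n_1\|/\delta_0\to1$ as $N\to\infty$. Fix $N$ with $\mathbb E\|\mathbf n_1\|>\theta\delta_0$. For large enough $M$, (9) then gives $\mathbb E[T(\mathbf n_1)]_1>\theta\delta_0$. □
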